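# Policy-Aware Simulator Learning without Predictive Accuracy: An Oracle Inequality and a Converse Simulation Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann, Mansour and Mohri proposed to learn simulators by minimizing the worst-case gap between real and simulated policy values. The guarantees known for this game are stated in terms of one-step errors, which can be large even when the gap is zero.

We show that the game can be solved against its own benchmark. Let $\eta$ be the smallest worst-case gap in a class of $N$ simulators, $A$ the number of actions, and $\kappa$ the coverage constant of a given data-collection policy. From $O(n)$ episodes we learn a simulator with gap $O(\kappa(\eta+\sqrt{A\log N/n}))$. No model in the class needs to predict transitions or value functions accurately. Both terms are optimal up to logarithmic factors, and no learner with polynomially many non-adaptive episodes attains any finite approximation factor.

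The method rests on a converse of the simulation lemma: up to the horizon, the worst-case gap equals the optimal value of an Error-MDP that compares explicit normal forms of the two models. We also treat adversaries restricted to stationary policies.

## 1 Introduction

Model-based reinforcement learning trains policies in a learned simulator $\widehat M$ and deploys them in the real world $M$. The simulator comes from a class $\mathcal M$ that rarely contains $M$, and an optimizer may find the policies on which the two disagree. Dann, Mansour and Mohri (2026), henceforth DMM, therefore take as their target

$$\eta=\min_{\widehat M\in\mathcal M}\ \sup_{\pi}\ |V_\pi(M)-V_\pi(\widehat M)|. \tag{1}$$

The appeal of (1) is that a limited model may get every value right while getting the dynamics wrong. Yet the guarantees of DMM pass through the simulation lemma and charge the one-step prediction error. They are vacuous in the situation that motivates (1). Their Error-MDP duality is also a one-sided bound. Two questions remain. Can a learner compete with $\eta$ itself? And what does a small value gap force a simulator to get right?

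The difficulty is statistical. One can check a value by running the policy, but $N$ models may need $N^2$ policies to tell them apart. The usual remedy is to share data across policies by checking transitions or Bellman equations. Here the best model may fail all such checks.

We use two roll-out policies, one that tries to win and one that tries to lose. The value of any other continuation lies roughly between theirs, so a coin flip between them can imitate it. The one-step errors of this imitation are differences of *policy values*. They are therefore controlled by $\eta$, and a single experiment estimates all of them. Our contributions are the following.

- **An Oracle Inequality for the Minimax Game.** We learn a simulator whose error on every policy $\pi$ is $O(\kappa_\pi(\eta+\sqrt{A\log N/n}))$, where $\kappa_\pi$ measures how well the data covers $\pi$ (Theorem 3). There is no realizability assumption and no predictive error term.
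- **A Two-Sided Error-MDP Duality.** The worst-case gap is equivalent, within a factor $8H$ at horizon $H$, to the optimal value of an explicit Error-MDP (Theorem 2).
- **Matching Lower Bounds.** The rate is optimal up to logarithms. Adaptivity is necessary, and the benchmark cannot be restricted to an arbitrary policy class (Theorem 5).
- **Stationary Adversaries.** In finite horizon, the game remains learnable when (1) ranges only over stationary policies, with a square-root dependence on the best gap (Theorem 6).

**Related Work.** Agnostic system identification (Ross and Bagnell, 2012) and DMM charge the best prediction error in the class. Value-aware and minimax model learning (Farahmand et al., 2017; Voloshin et al., 2021; Vemula et al., 2023) charge a one-step error measured against value functions. To our knowledge, no earlier result competes with (1) itself using a number of episodes that is logarithmic in $N$, polynomial in the horizon and independent of the number of states. Appendix A gives further comparisons and credits the techniques we use.

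**Paper Organization.** Section 2 fixes notation. Section 3 proves the converse simulation lemma, and Section 4 gives the algorithm and the main theorem. Section 5 contains the lower bounds, and Section 6 treats stationary adversaries. Proofs are in Appendices B–E.

## 2 Setup and Notation

The state space $\mathcal S$ is countable and there are $A\ge2$ actions. Episodes start at a state $s_0$ to which no transition leads. They end at $\top$ (a win, return $R=1$) or at $\bot$ (a loss, return $R=0$). A *model* is a kernel $P(\cdot\mid s,a)$ on $\bar{\mathcal S}=\mathcal S\cup\{\top,\bot\}$ under which every policy ends almost surely from every state. We write $(Pf)(s,a)=\sum_xP(x\mid s,a)f(x)$.

This format includes discounted MDPs: continue with probability $\gamma$, and otherwise win with probability $r(s,a)/R_{\max}$. All values are then multiplied by $(1-\gamma)/R_{\max}$. Finite horizons and random initial states are encoded similarly. Rewards are part of the model and need not be known.

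Policies may be randomized and history-dependent. Let $V_M^\pi(s)$ be the probability that $\pi$, started afresh at $s$, wins in $M$, and let $V_\pi(M)=V^\pi_M(s_0)$. Define

$$\Delta_\Pi(M,M')=\sup_{\pi\in\Pi}|V_\pi(M)-V_\pi(M')|,$$

and write $\Delta$ when $\Pi$ contains all policies. Thus $\eta=\min_{M'\in\mathcal M}\Delta(M,M')$ for $\mathcal M=\{M_1,\dots,M_N\}$. The occupancies $d_\pi(s,a)$ and $d_\pi(s)$ are expected numbers of visits in the real world.

The learner interacts with $M$ only by running episodes from $s_0$. It is given a *sampler* $\rho$, which is a policy that may also decide to *stop* at the current state. Let $\mu_M(s)$ be the probability that $\rho$ stops at $s$ in $M$. In the real world we write $\mu$, which plays the role of DMM's data distribution. The coverage constant of $\pi$ is

$$\kappa_\pi=\sup_s\ d_\pi(s)/\mu(s)\ \ge 1,\qquad 0/0=0 .$$

For example, a behavior policy with per-step concentrability $C$, stopped at a uniform time in horizon $H$, gives $\kappa_\pi\le CH$.

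Let $\rho\circ\beta$ run $\rho$ and, once it stops, start $\beta$ afresh. If $c_M$ is the probability of winning before the stop, then

$$V_{\rho\circ\beta}(M)=c_M+\sum_s\mu_M(s)V_M^\beta(s). \tag{2}$$

## 3 What Does a Small Value Gap Force?

**Example.** In $M$, the agent moves from $s_0$ to a state $s$, where two actions win with probabilities $3/4$ and $1/4$. In $M_1$, it reaches $s$ with probability $1/2$, and otherwise a fair coin ends the episode. At $s$, the actions of $M_1$ win with probabilities $1$ and $0$. Then $\Delta(M,M_1)=0$, although the transitions of $M_1$ and its values at $s$ are wrong.

Let $M_2$ equal $M$, with $3/4$ replaced by $0.7$. It predicts better than $M_1$ at every state-action pair. Maximum likelihood and the total variation critic both prefer it, but its gap is $0.05$.

The model $M_1$ trades the probability of reaching a decision against the stakes of that decision. We now show that this is essentially the only freedom a simulator has.

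### 3.1 Rescaling a model

A *band* is a pair of functions $0\le L\le U\le1$ on $\bar{\mathcal S}$ such that $(L,U)$ equals $(1,1)$ at $\top$, $(0,0)$ at $\bot$ and $(0,1)$ at $s_0$. Its width is $\sigma=U-L$.

Given a kernel $P$ and a pair $(s,a)$, let $\mathrm{lo}$ and $\mathrm{hi}$ be the points of $[L(s),U(s)]$ nearest to $(PL)(s,a)$ and $(PU)(s,a)$. The *rescaled model* is defined, for $x\in\mathcal S$, by

$$\widetilde P(\top\mid s,a)=\frac{\mathrm{lo}-L(s)}{\sigma(s)},\quad \widetilde P(\bot\mid s,a)=\frac{U(s)-\mathrm{hi}}{\sigma(s)},\quad \widetilde P(x\mid s,a)=\frac{\mathrm{hi}-\mathrm{lo}}{\sigma(s)}\cdot\frac{P(x\mid s,a)\,\sigma(x)}{(P\sigma)(s,a)} .$$

Here $0/0=0$, and states with $\sigma(s)=0$ move to $\bot$. The amount by which the band is violated at $s$ is

$$e(s)=\max_a\max\{(PU)(s,a)-U(s),\ L(s)-(PL)(s,a),\ 0\}.$$

**Lemma 1 (Rescaling).** *The kernel $\widetilde P$ is a model. For every $g:\bar{\mathcal S}\to[0,1]$ with $g(\top)=1$ and $g(\bot)=0$,*

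$$\big|L(s)+\sigma(s)(\widetilde Pg)(s,a)-\big(P(L+\sigma g)\big)(s,a)\big|\le e(s).$$

### 3.2 The normal form and its Error-MDP

Take $L(s)=\inf_\pi V^\pi_M(s)$ and $U(s)=\sup_\pi V^\pi_M(s)$ for $s\ne s_0$. The width $\sigma(s)$ is then what remains at stake at $s$. We call the rescaled model the *normal form* $M^\circ$ and denote its kernel by $P^\circ$. It has the same policy values as $M$. In the example, $M^\circ=M_1$.

For a simulator $\widehat M$ with normal form $\widehat P^\circ$, define

$$r_{\rm err}(s,a)=\sigma(s)\,\mathrm{TV}\big(P^\circ(\cdot\mid s,a),\widehat P^\circ(\cdot\mid s,a)\big),\qquad V^*_{\rm err}=\sup_\pi\sum_{s,a}d_\pi(s,a)\,r_{\rm err}(s,a),$$

where $\sigma$ is the width for the real world.

**Theorem 2 (Two-Sided Error-MDP Duality).** *For all models $M,\widehat M$ and every sampler,*

$$\frac18\sum_s\mu(s)\max_ar_{\rm err}(s,a)\ \le\ \Delta(M,\widehat M)\ \le\ V^*_{\rm err}.$$

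*If real episodes last at most $H$ steps, then $\Delta(M,\widehat M)\le V^*_{\rm err}\le8H\,\Delta(M,\widehat M)$.*

Policy-aware learning is thus predictive learning of the normal form. In particular, $\Delta(M,\widehat M)=0$ exactly when the normal forms agree on the states reachable in $M^\circ$. A simulator may ignore what happens once nothing is at stake. It may not simply drop observation noise that precedes a decision, because an adversary can condition on that noise.

## 4 Solving the Game from Roll-outs

The normal form of the real world is unknown, and so is its band. We learn an approximate band as the values of a pair of policies $\beta=(\beta^+,\beta^-)$.

### 4.1 Probes

A *choice* $c=(a,b)$ consists of a move $a$, which is an action or "skip", and a sign function $b:\bar{\mathcal S}\to\{+,-\}$. To execute $c$ at $s$, make the move, observe the result $x$, and follow $\beta^{b(x)}$ from $x$. A skip gives $x=s$. Let $q_M(s,c)$ be the resulting value in $M$.

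A *rule* $\phi$ assigns a choice to every state, and $\phi\beta$ is the policy that executes it. A *probe* is a policy $\rho\circ\phi\beta$. By (2), its value is

$$J^\beta_M(\phi)=c_M+\sum_s\mu_M(s)\,q_M(s,\phi(s)).$$

This expression separates over states $s$ and, given the move, over results $x$. Hence it attains its extrema over $\phi$, and so does the difference of two such expressions. We write $+$ and $-$ for the rules that skip and then follow $\beta^+$ and $\beta^-$.

All probes can be evaluated from one *$\beta$-experiment*. Run $\rho$. If it stops at $s$, make a uniformly random move, observe $x$, and follow $\beta^+$ or $\beta^-$ according to a fair coin. Let $B=2(A+1)$. Set $W(\phi)=B$ if the move and the sign agree with $\phi(s)$, and $W(\phi)=0$ otherwise. If the episode ends before the stop, set $W(\phi)=1$. Then

$$0\le W(\phi)\le B,\qquad \mathbb E\,W(\phi)=1,\qquad \mathbb E\,[W(\phi)R]=J_M^\beta(\phi). \tag{3}$$

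### 4.2 Algorithm and guarantee

> **Algorithm 1: Simulator Learning with Two Roll-out Policies**
>
> **Input:** $\mathcal M,\rho,n,\delta$. Set $\epsilon=\sqrt{B\log(6N^2/\delta)/n}$ and $\lambda=\epsilon/B$.
>
> **1. Learn the pair.** Start from any pair $\beta_1$. For $k=1,\dots,n$:
> - For each $i$, let $\phi^+_{k,i}$ maximize and $\phi^-_{k,i}$ minimize $J^{\beta_k}_{M_i}$.
> - Let $p_k^\pm(i)\propto\exp\big(\lambda\sum_{j<k}G_j^\pm(i)\big)$.
> - Let $\beta_{k+1}^\pm$ draw $i\sim p^\pm_k$ and follow $\phi^\pm_{k,i}\beta_k$.
> - Run one $\beta_k$-experiment. Set $G^+_k(i)=W(\phi^+_{k,i})R$ and $G^-_k(i)=W(\phi^-_{k,i})(1-R)$.
>
> Let $\beta^\pm$ be the uniform mixture of $\beta_1^\pm,\dots,\beta_n^\pm$.
>
> **2. Select a model.** Let $\Psi_0$ contain $\beta^+$ and, for each $i\ne j$, a probe maximizing $J^\beta_{M_i}-J^\beta_{M_j}$. Form estimates $\widehat V_\psi$, $\psi\in\Psi_0$, from $n$ runs of $\beta^+$ and $n$ $\beta$-experiments. Let $M'\in\mathcal M$ minimize $\max_{\psi\in\Psi_0}|\widehat V_\psi-V_\psi(M')|$.
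>
> **3. Rescale.** Return the rescaling $\widetilde M$ of $M'$ by the band that equals $L=\min_\pm V^{\beta^\pm}_{M'}$, $U=\max_\pm V^{\beta^\pm}_{M'}$ away from $s_0$.

**Theorem 3 (Oracle Inequality).** *Fix any real world, any class of $N$ models and any sampler. Algorithm 1 uses $3n$ episodes. With probability at least $1-\delta$, simultaneously for all policies $\pi$,*

$$|V_\pi(M)-V_\pi(\widetilde M)|\le\kappa_\pi\,(19\,\eta+32\,\epsilon),\qquad \epsilon=\sqrt{\frac{2(A+1)\log(6N^2/\delta)}{n}} .$$

*On the same event, if $\kappa_\pi\le\kappa$ for all $\pi\in\Pi$, then any minimizer $\widehat M\in\mathcal M$ of $\Delta_\Pi(\cdot,\widetilde M)$ satisfies*

$$\Delta_\Pi(M,\widehat M)\le\kappa\,(39\,\eta+64\,\epsilon).$$

The algorithm needs neither $\eta$ nor $\kappa_\pi$. The number of states does not appear, and the horizon enters only through $\kappa_\pi$. An infinite class can be replaced by a cover in $\Delta$, which adds the radius of the cover to $\eta$.

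The bound has the shape of DMM's critic guarantee, with $\eta$ in place of the best one-step error. Neither bound implies the other, but only this one vanishes whenever the class contains a perfect solution of the game. Step 2 is itself a critic game. The critic's output is a decision about which roll-out policy to run, and its score is the realized return.

### 4.3 From probes to all policies

The main step is a deterministic statement. Let $\Psi$ consist of all probes together with $\beta^+$. Define

$$D=\Delta_\Psi(M,M'),\qquad \Gamma=\Big(\max_\phi J_M^\beta(\phi)-J_M^\beta(+)\Big)+\Big(J_M^\beta(-)-\min_\phi J_M^\beta(\phi)\Big).$$

Thus $\Gamma$ measures how much one further step can improve the pair.

**Lemma 4 (Transfer).** *For any models $M,M'$ and any pair $\beta$, the model $\widetilde M$ of Step 3 satisfies, for every $\pi$,*

$$|V_\pi(M)-V_\pi(\widetilde M)|\le D+\kappa_\pi(\Gamma+4D).$$

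Step 1 makes $\Gamma$ small and Step 2 makes $D$ small. Step 3 is also needed. The model $M'$ could pass every probe and still promise a large reward for a long action sequence that no probe follows. Clipping to the band removes such promises.

## 5 Lower Bounds

A learner is *non-adaptive* if the policy it runs in each episode does not depend on earlier episodes.

**Theorem 5 (Optimality).** *Let $A\ge2$, $m\ge1$, $1\le n\le A^{H-2}/12$, $\kappa\ge6H$ and $\eta_0>0$. Consider any learner that uses $n$ episodes and outputs a simulator $\widehat M$, in $\mathcal M$ or not. For each statement below, there is an instance with $N=A^{mH}$, episodes of at most $H+1$ steps, $\kappa_\pi\le\kappa$ for all $\pi$, and a set $\Pi$ of stationary policies, on which the statement holds with probability at least $1/2$.*

*(a) $\eta\le\eta_0$, and*

$$\Delta_\Pi(M,\widehat M)\ge\frac1{160}\min\Big\{1,\ \frac\kappa H\max\Big(\eta_0,\sqrt{mA/n}\Big)\Big\}.$$

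*(b) Some $M'\in\mathcal M$ has $\Delta_\Pi(M,M')=0$, and $\Delta_\Pi(M,\widehat M)\ge1/32$.*

*(c) If the learner is non-adaptive: $\eta\le\eta_0$, and $\Delta_\Pi(M,\widehat M)\ge1/32$.*

Taking $H=O(1+\log_An)$ in (a) shows that both terms of Theorem 3 are optimal up to factors logarithmic in $n$ and $A$. If $n\le A^k$ for a fixed $k$, then $H$ is a constant and the optimal approximation factor is $\Theta(\kappa)$.

Part (b) shows that the adversary in the benchmark cannot be confined to an arbitrary class. Part (c) applies to every loss computed on a fixed dataset, including multi-step and value-aware losses. It holds although the sampler covers all policies, so it is the *roll-outs* that must be adaptive.

## 6 Extension: Stationary Adversaries

Probes use memory, whereas DMM work with stationary policies. Write $\Delta_{\rm st}$ for the gap over all stationary randomized policies. Call a model *layered* if $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_{H-1}$ with $\mathcal S_0=\{s_0\}$, and each transition either goes to the next layer or ends the episode.

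**Theorem 6 (Stationary Adversaries).** *Let $M$ and all models in $\mathcal M$ be layered, and let $\varepsilon\in(0,1]$. Suppose the learner is given $C$ and a stationary policy $\rho$ with $d_\pi(s)\le Cd_\rho(s)$ for all $\pi$ and $s$. If*

$$\min_{M'\in\mathcal M}\Delta_{\rm st}(M,M')\le\frac{\varepsilon^2}{2000\,C^3H^4},$$

*then $\mathrm{poly}(A,C,H,1/\varepsilon)\cdot\log(2N/\delta)$ episodes suffice to find $\widehat M\in\mathcal M$ with $\Delta_{\rm st}(M,\widehat M)\le3\varepsilon$, with probability at least $1-\delta$.*

Here two roll-out policies are replaced by a growing pool. Whenever two surviving models disagree on a policy, that policy joins the pool.

## 7 Conclusion

Given a covering sampler, one can compete with the best worst-case value gap in a class at a cost logarithmic in its size. The approximation factor is the coverage constant, and this is optimal up to logarithms. A simulator has to match the normal form of the world, and two learned roll-out policies are enough to test this.

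Some limits remain. The guarantees are statistical, since the algorithms enumerate the class. The data distribution must come from a policy that the learner can run. For stationary adversaries, we do not know whether the square root in Theorem 6 is necessary, or whether the theorem extends to discounted problems.

## Appendix A. Extended Discussion of Related Work

**Simulation lemmas and value equivalence.** The upper bound in Theorem 2 is the simulation lemma (Kearns and Singh, 2002) applied to normal forms. Lobel and Parr (2024) sharpen that lemma in the worst case over pairs of models, whereas our converse holds for each pair. The normal form combines potential shaping (Ng et al., 1999) with a Doob transform. Skalse et al. (2024) obtain two-sided bounds by normalizing reward functions under fixed dynamics. Value equivalence (Grimm et al., 2020) matches Bellman operators state by state, while (1) constrains only initial values. Bhamidipaty et al. (2026) study when a model reverses the order of two policies.

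**Estimation.** Step 2 is the minimum distance estimator of Yatracos (1985). Applied directly to (1), it gives approximation factor $3$ but must evaluate about $N^2$ policies. Reusing trajectories for this purpose costs $A^H$ (Kearns et al., 1999). Step 1 combines the prepending of policies in policy search by dynamic programming (Bagnell et al., 2003) with exponential weights over experts (Auer et al., 2002). Appendix E uses the doubly robust identity of off-policy evaluation (see Uehara et al., 2020).

**Lower bounds.** Krishnamurthy et al. (2025) show that agnostic policy learning is intractable even with a covering reset distribution. Appendix D adapts their combination locks with hidden state types and a cancelling signal. Theorem 5(b) is essentially their phenomenon in our setting.

## Appendix B. Analysis of the Normal Form

### B.1 Proof of Lemma 1

Clipping is monotone and $1$-Lipschitz, so $0\le\mathrm{hi}-\mathrm{lo}\le(P\sigma)(s,a)$. Hence $\widetilde P$ is a kernel. When $\sigma(s)>0$, it satisfies $\widetilde P(x\mid s,a)\le P(x\mid s,a)\sigma(x)/\sigma(s)$ for $x\in\mathcal S$. The probability of surviving $t$ steps from $s$ is therefore at most $1/\sigma(s)$ times the same probability under $P$, which tends to zero.

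Let $\vartheta=(P(\sigma g))(s,a)/(P\sigma)(s,a)\in[0,1]$. Then

$$L(s)+\sigma(s)(\widetilde Pg)(s,a)=(1-\vartheta)\,\mathrm{lo}+\vartheta\,\mathrm{hi},\qquad P(L+\sigma g)=(1-\vartheta)PL+\vartheta PU .$$

Since $PL\le PU$, clipping moves each of these two points by at most $e(s)$. ∎

### B.2 Proof of Theorem 2

**Properties of the normal form.** The extremal values satisfy the Bellman equations, so $e=0$. Greedy policies attain them, because every policy ends. For $\sigma(s)>0$ and $x\in\mathcal S$ we have $P^\circ(x\mid s,a)=P(x\mid s,a)\sigma(x)/\sigma(s)$.

By Lemma 1, $L+\sigma\cdot(\text{continuation value of }\pi\text{ in }M^\circ)$ is a bounded martingale under $\pi$ in $M$. It ends at the return. Hence

$$V_M^\pi(s)=L(s)+\sigma(s)V^\pi_{M^\circ}(s). \tag{4}$$

In particular, $V_\pi(M)=V_\pi(M^\circ)$. From any state $s\neq s_0$ with $\sigma(s)>0$, the best policy of $M$ wins surely in $M^\circ$, and the worst policy loses surely.

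**Upper bound.** The occupancy of $\pi$ in $M^\circ$ is at most $\sigma(s)d_\pi(s,a)$. Couple the runs of $\pi$ in the two normal forms until they first differ. They differ with probability at most $\sum_{s,a}d_\pi(s,a)r_{\rm err}(s,a)$.

**Lower bound.** Use hats for quantities of $\widehat M$, and write $\Delta=\Delta(M,\widehat M)$. Set $g^\pi=V^\pi_{M^\circ}$ and $\tau(s)=\sup_\pi|g^\pi(s)-\hat g^\pi(s)|$.

We first show that

$$\mathrm{TV}\big(P^\circ(\cdot\mid s,a),\widehat P^\circ(\cdot\mid s,a)\big)\le2\tau(s). \tag{5}$$

Fix $Z\subseteq\mathcal S$. Consider the policy that plays $a$, then follows the best policy of $M$ if the next state is in $Z$, and the worst policy of $\widehat M$ otherwise. It wins with probability at least $P^\circ(Z\cup\{\top\}\mid s,a)$ in $M^\circ$, and at most $\widehat P^\circ(Z\cup\{\top\}\mid s,a)$ in $\widehat M^\circ$.

Exchanging the two models, or exchanging winning and losing, shows that the kernels differ by at most $\tau(s)$ on every set that contains exactly one terminal state. Any other set is obtained from such a set by adding or removing one terminal singleton. This proves (5).

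By linearity, we may assume that $\rho$ stops at $s_0$ either always or never. In the first case, (5) and $\tau(s_0)=\Delta$ finish the proof.

In the second case, let $\omega(s)$ be the supremum minus the infimum, over $\pi$, of $\mu(s)V_M^\pi(s)-\hat\mu(s)V^\pi_{\widehat M}(s)$. The continuation in (2) may depend on the state where $\rho$ stops. Comparing near-maximizing and near-minimizing continuations gives $\sum_s\omega(s)\le2\Delta$.

Fix $s\ne s_0$, and put $\nu=\mu(s)\sigma(s)$, $\hat\nu=\hat\mu(s)\hat\sigma(s)$ and $f(\pi)=\nu g^\pi(s)-\hat\nu\hat g^\pi(s)$. By (4), $\sup f-\inf f=\omega(s)$. The worst policy of $M$ has $f\le0$, and the worst policy of $\widehat M$ has $f\ge0$. Hence $|f|\le\omega(s)$.

Evaluating $f$ at the two best policies gives $|\nu-\hat\nu|\le\omega(s)$. Therefore $\nu\,|g^\pi(s)-\hat g^\pi(s)|\le2\omega(s)$ for every $\pi$. With (5), this gives $\mu(s)r_{\rm err}(s,a)\le4\omega(s)$, and the sum over $s$ is at most $8\Delta$.

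For the last claim, apply the lower bound to each of the $H$ samplers "follow $\pi$ and stop at time $t$". ∎

## Appendix C. Analysis of Algorithm 1

### C.1 Proof of Lemma 4

Unprimed quantities refer to $M$ and primed ones to $M'$. Let $u^\pm=V_M^{\beta^\pm}$. The band $(L,U)$ and its violation $e$ are those of $M'$. Assume $\kappa_\pi<\infty$.

**Localizing the probe error.** Let $\omega(s)$ be the maximum minus the minimum, over choices $c$, of $\mu(s)q(s,c)-\mu'(s)q'(s,c)$. Comparing the rule that takes all the maxima with the rule that takes all the minima gives $\sum_s\omega(s)\le2D$. For any two choices, and by averaging for any two randomized choices,

$$\Big|\mu(s)\big[q(s,c_1)-q(s,c_2)\big]-\mu'(s)\big[q'(s,c_1)-q'(s,c_2)\big]\Big|\le\omega(s). \tag{6}$$

**Bounding the violation.** Let

$$\xi(s)=\big(\max_cq(s,c)-u^+(s)\big)+\big(u^-(s)-\min_cq(s,c)\big).$$

Both terms are nonnegative, and $\sum_s\mu(s)\xi(s)=\Gamma$.

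Fix $s\ne s_0$ and an action $a$. We have $(P'U)(s,a)=q'(s,c)$ for the choice $c$ that plays $a$ and then selects the larger of $u'^\pm$. Also $U(s)\ge u'^+(s)$. Applying (6) to $c$ and the choice "skip, $+$" gives

$$\mu'(s)\big[(P'U)(s,a)-U(s)\big]\le\mu(s)\xi(s)+\omega(s).$$

The symmetric argument bounds $L-P'L$. Thus

$$\mu'(s)e(s)\le\mu(s)\xi(s)+\omega(s). \tag{7}$$

**Imitating $\pi$.** Write $\pi$ in behavioral form, as a map from histories to action distributions. For a history $h$ ending at $s$, let $g(h)$ be the probability that $\pi$, continued from $h$, wins in $\widetilde M$. Put $F'(h)=L(s)+\sigma(s)g(h)$.

If $s\ne s_0$, this number lies between $u'^+(s)$ and $u'^-(s)$. Choose $\vartheta(h)\in[0,1]$ such that

$$F'(h)=\vartheta(h)u'^+(s)+(1-\vartheta(h))u'^-(s),$$

and define its real counterpart

$$F(h)=\vartheta(h)u^+(s)+(1-\vartheta(h))u^-(s).$$

On finished histories, $F$ and $F'$ equal the return. For unfinished $h$, let

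$$Q(h)=\sum_{a,x}\pi(a\mid h)P(x\mid s,a)F(hax),$$

and define $Q'(h)$ in the same way from $P'$ and $F'$. Lemma 1, applied to $x\mapsto g(hax)$ and averaged over $a$, gives $|Q'(h)-F'(h)|\le e(s)$.

The numbers $F(h)$ and $F'(h)$ are the values in $M$ and $M'$ of one randomized choice: skip, and take the sign $+$ with probability $\vartheta(h)$. The numbers $Q(h)$ and $Q'(h)$ are the values of another: play $a\sim\pi(\cdot\mid h)$, and take the sign $+$ at $x$ with probability $\vartheta(hax)$. For $s\ne s_0$, (6) and (7) therefore give

$$\mu(s)\,|Q(h)-F(h)|\le\mu'(s)e(s)+\omega(s)\le\mu(s)\xi(s)+2\omega(s). \tag{8}$$

At the start state, $e(s_0)=0$, so $Q'(s_0)=F'(s_0)=V_\pi(\widetilde M)$. Moreover, $\mu'(s_0)=\mu(s_0)>0$ and $|u^+(s_0)-u'^+(s_0)|\le D$. Comparing with the choice "skip, $+$" in (6) yields

$$|Q(s_0)-V_\pi(\widetilde M)|\le D+\omega(s_0)/\mu(s_0). \tag{9}$$

**Summing along real trajectories.** The function $F$ is bounded and ends at the return. The expected episode length is at most $\kappa_\pi$. Telescoping along the unfinished histories $h_1,h_2,\dots$ of $\pi$ in $M$ gives

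$$V_\pi(M)=Q(s_0)+\mathbb E\sum_{t\ge1}\big(Q(h_t)-F(h_t)\big).$$

By (8), (9) and $d_\pi\le\kappa_\pi\mu$,

$$|V_\pi(M)-V_\pi(\widetilde M)|\le D+\kappa_\pi\sum_s\big(\mu(s)\xi(s)+2\omega(s)\big)\le D+\kappa_\pi(\Gamma+4D).\qquad∎$$

### C.2 Proof of Theorem 3

Assume $\epsilon\le1$, since otherwise the claim is trivial. Put $\ell=\log(6N^2/\delta)$, so that $\lambda B\le1$, $\lambda^2Bn=\ell$ and $\ell/\lambda=n\epsilon$. Let $M_{i^*}$ attain $\eta$.

By (3), every gain or estimate $G$ used by the algorithm lies in $[0,B]$ and satisfies $\mathbb EG^2\le B$, conditionally on the past. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\,e^{\pm\lambda G}\le1\pm\lambda\,\mathbb EG+\lambda^2B. \tag{10}$$

By Markov's inequality for the associated supermartingale, each one-sided deviation of a sum of $n$ such variables from its conditional means is at most $2n\epsilon$, except with probability $e^{-\ell}$.

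**Step 1 makes $\Gamma$ small.** Consider the sign $+$. Let $g_k(i)=J_M^{\beta_k}(\phi^+_{k,i})$, which is the conditional mean of $G_k^+(i)$, and let $v_k=V_{\rho\circ\beta_k^+}(M)$. By construction, $\sum_ip^+_k(i)g_k(i)=v_{k+1}$.

Let $Z_k=\frac1N\sum_i\exp(\lambda\sum_{j<k}G^+_j(i))$. By (10), the conditional mean of $Z_{k+1}/Z_k$ is at most $\exp(\lambda v_{k+1}+\lambda^2B)$. So, except with probability $e^{-\ell}$,

$$\lambda\sum_kG_k^+(i^*)-\log N\le\log Z_{n+1}\le\lambda\sum_kv_{k+1}+2\ell .$$

Combining this with the deviation bound for $\sum_kG_k^+(i^*)$ gives

$$\frac1n\sum_kg_k(i^*)\le\frac1n\sum_kv_{k+1}+5\epsilon .$$

Probes are policies, and $\phi^+_{k,i^*}$ is the best rule in $M_{i^*}$. Hence every rule $\phi$ satisfies $J^{\beta_k}_M(\phi)\le g_k(i^*)+2\eta$. Probe values are linear in the value functions of the pair, so

$$J_M^\beta(\phi)=\frac1n\sum_kJ^{\beta_k}_M(\phi)\le\frac1n\sum_kv_k+\frac1n+2\eta+5\epsilon\le J_M^\beta(+)+2\eta+6\epsilon .$$

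The same argument applies to losing probabilities. Thus $\Gamma\le4\eta+12\epsilon$, except with probability $4e^{-\ell}$.

**Step 2 makes $D$ small.** The set $\Psi_0$ has at most $N^2$ elements and is fixed before the fresh episodes are drawn. All estimates are therefore accurate to $2\epsilon$, except with probability $2N^2e^{-\ell}$.

On this event, $M_{i^*}$ is within $\eta+2\epsilon$ of all estimates, and hence so is $M'$. By the choice of $\Psi_0$,

$$\Delta_\Psi(M',M_{i^*})=\Delta_{\Psi_0}(M',M_{i^*})\le2\eta+4\epsilon .$$

It follows that $D\le3\eta+4\epsilon$.

The total failure probability is at most $\delta$. Lemma 4 and $\kappa_\pi\ge1$ give the error bound $\kappa_\pi(\Gamma+5D)\le\kappa_\pi(19\eta+32\epsilon)$. Finally,

$$\Delta_\Pi(M,\widehat M)\le\Delta_\Pi(M,\widetilde M)+\Delta_\Pi(\widetilde M,M_{i^*})\le2\Delta_\Pi(M,\widetilde M)+\eta .\qquad∎$$

## Appendix D. Proof of Theorem 5

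**The real world.** The states are $s_0$ and the triples $(c,l,x)$, with a context $c\in[m]$, a layer $l\in[H]$ and a tag $x$ in a large finite set $X$. Draw a key $\theta=(\theta_{c,l})$ of uniformly random actions.

For each $(c,l)$, independently partition $X$ at random into hidden colors $+1,0,-1$, with proportions $1-2\zeta,\zeta,\zeta$. Here $0<\zeta\le\min\{1/3,\eta_0/(4H)\}$. To *enter* layer $l$ with color $z$ is to move to a uniform tag of that color. Let $p=2/\kappa$, $p'\in\{0,p\}$ and $\alpha\in(0,1/4]$.

- At $s_0$, the context is drawn uniformly, whatever the action.
- Action $1$ at $s_0$ enters layer $1$ with color $+1$.
- Any other action at $s_0$ *jumps*. For each $l$, it enters layer $l$ with colors $+1,-1,0$ with probabilities $p$, $p'$ and $1/H-p-p'$.
- At layer $l$, the action $\theta_{c,l}$ keeps the color and any other action resets it to $0$. The process then enters the next layer.
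- After layer $H$, color $z$ wins with probability $1/2+\alpha z$.

The sampler stops at $s_0$ with probability $1/2$, and otherwise jumps and stops. Since $3p\le1/H$, each reachable color class has $\mu$-mass at least $p/(2m)$. Any policy visits it with probability at most $1/m$, uniformly over its tags. Hence $\kappa_\pi\le\kappa$.

**The class.** The model $M_\theta$ draws all tags uniformly from $X$ and draws the context as above. Action $1$ enters layer $1$, and a jump enters each layer with probability $p$. Correct actions advance, and completing layer $H$ wins with probability $1/2+\alpha$. In all other cases, a fair coin ends the episode.

For any policy, the probability of completing layer $H$ in $M_\theta$ is within $2\zeta H$ of the probability of finishing with color $+1$ in $M$. The probability of finishing with color $-1$ is at most $Hp'$. Thus

$$\eta\le\Delta(M,M_\theta)\le\alpha Hp'+\eta_0/2. \tag{11}$$

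Let $\Pi$ consist of the policies $\pi_{\theta'}$ that take action $1$ and then play $\theta'_{c,l}$. In both $M$ and $M_\theta$, the value of $\pi_{\theta'}$ is $1/2$ plus $\alpha$ times the fraction of contexts with $\theta'_c=\theta_c$. In particular, $\Delta_\Pi(M,M_\theta)=0$.

**Reduction to guessing the key.** Let $\hat\theta$ maximize $V_{\pi_{\theta'}}(\widehat M)$. If $\Delta_\Pi(M,\widehat M)\le\alpha/8$, then $\hat\theta_c=\theta_c$ for at least $3/4$ of the contexts.

Reveal the partitions lazily. A visit repeats an earlier tag with probability at most $n/(\zeta|X|)$. Otherwise its tag is uniform among the unseen tags, whatever its color. So the joint law of the key and the transcript is within $2n^2H/(\zeta|X|)$, in total variation, of an *ideal* law in which all tags are independent and uniform. Take $|X|$ large enough that this distance is at most $0.01$.

Under the ideal law, only the returns carry information about $\theta$. Given the observed part of an episode, the probability of a win exceeds $1/2$ by

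$$\alpha\,\mathbf 1\{a_{1:H}=\theta_c\}\ \text{ after action }1,\qquad \alpha H(p-p')\,\mathbf 1\{a_{l:H}=\theta_{c,l:H}\}\ \text{ after a jump to }l .$$

It suffices to show that $\Pr[\hat\theta_c=\theta_c]\le1/3$ for each $c$ under the ideal law. Markov's inequality then bounds the probability of $\Delta_\Pi(M,\widehat M)\le\alpha/8$ by $4/9+0.01<1/2$. Some fixed key and coloring then give the theorem.

**Parts (a) and (b).** Let $\Pr_0$ be the ideal law with all returns in context $c$ replaced by fair coins. Under $\Pr_0$, the key $\theta_c$ is independent of the transcript. We have $\mathrm{KL}(\frac12\,\|\,\frac12+y)\le3y^2$ for $|y|\le1/4$. The chain rule therefore gives

$$\mathrm{KL}(\Pr\nolimits_0\,\|\,\Pr)\le\frac{3n\alpha^2}{m}\max\Big\{A^{-H},\ \frac{H^2(p-p')^2}{A}\Big\}.$$

This is at most $1/32$ in each of the following cases:

1. $p'=p$ and $\alpha=\min\{1/4,\ \kappa\eta_0/(4H)\}$;
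2. $p'=0$ and $\alpha=\min\{1/4,\ \frac{\kappa}{20H}\sqrt{mA/n}\}$;
3. $p'=p$ and $\alpha=1/4$.

Pinsker's inequality gives $\Pr[\hat\theta_c=\theta_c]\le A^{-H}+1/8\le1/3$. In cases 1 and 2, (11) gives $\eta\le\eta_0$, and the case with the larger $\alpha$ proves (a). Case 3 proves (b).

**Part (c).** Take $p'=0$ and $\alpha=1/4$, so that $\eta\le\eta_0$. Under the ideal law, the actions of a non-adaptive learner are independent of $\theta$. The probability that some episode plays $\theta_{c,3:H}$ on layers $3,\dots,H$ is thus at most $nA^{2-H}\le1/12$. Outside this event, the transcript is independent of $(\theta_{c,1},\theta_{c,2})$. Hence $\Pr[\hat\theta_c=\theta_c]\le A^{-2}+1/12\le1/3$. ∎

## Appendix E. Proof of Theorem 6

All policies in this appendix are stationary. Put $\eta_0=\varepsilon^2/(2000C^3H^4)$, and let $M_{i^*}$ satisfy $\Delta_{\rm st}(M,M_{i^*})\le\eta_0$. Write $Q^\pi=PV^\pi$.

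### E.1 A doubly robust functional

Fix a policy $\pi$ and a model. For a bounded $f:\mathcal S\to\mathbb R$ and $s\in\mathcal S_h$, let

$$G_f(s)=\mathbb E_\rho\Big[R+\sum_{k\ge h}f(s_k)\ \Big|\ s_h=s\Big],$$

with $G_f=R$ at terminal states. For $w:\mathcal S\to[0,C]$, define

$$\Phi(w,f)=G_f(s_0)+\sum_sd_\rho(s)w(s)\Big[\sum_a(\pi-\rho)(a\mid s)(PG_f)(s,a)-f(s)\Big],$$

with every quantity computed in that model. The bracket equals $\sum_a\pi(a\mid s)(PG_f)(s,a)-G_f(s)$. In the real world, $\Phi$ has three properties.

**(i)** If $w=d_\pi/d_\rho$, then $\Phi(w,f)=V_\pi(M)$ for all $f$, by telescoping.

**(ii)** If $f=f^\pi:=\sum_a(\pi-\rho)(a\mid\cdot)Q^\pi(\cdot,a)$, then $G_f=V^\pi_M$. Hence $\Phi(w,f)=V_\pi(M)$ for all $w$.

**(iii)** For all $f,f'$,

$$|\Phi(w,f)-\Phi(w,f')|\le4C^2H\sum_sd_\rho(s)|f(s)-f'(s)|.$$

To see (iii), note that $G_f(s_0)$ and the term $-wf$ together contribute a factor $1+C$. Each layer of the remaining term contributes at most $C(C+1)$, because the policy that plays $\pi$ at that layer and $\rho$ elsewhere has occupancy at most $Cd_\rho$.

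### E.2 Expressing the functional through policy values

Let $\beta_1=\rho,\beta_2,\dots,\beta_T$ be a pool of policies. A *test of type* $(t,h,k)$, with $h\le k$, is a policy that equals $\beta_t$ after layer $k$, is arbitrary at layers $h$ and $k$, and equals $\rho$ at the other layers.

Let $y=(y_t,y'_t)_{t\le T}$ be a list of policies. In each model, set

$$f_y(s)=\sum_t\sum_a(y_t-y'_t)(a\mid s)\,Q^{\beta_t}(s,a),\qquad \Phi(w,y)=\Phi(w,f_y).$$

**Claim.** $\Phi(w,y)$ is a linear combination of values of tests. The tests and coefficients do not depend on the model, and the coefficients have absolute sum at most $7CTH^2$.

Indeed, consider a policy that equals $\rho$ before layer $k$, except possibly at one layer. Under it, the expectation of $f_y(s_k)$ is a sum of $T$ differences of test values. We apply this to the three parts of $\Phi$.

- The term $G_f(s_0)$ has total coefficient at most $1+2TH$.
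- In the term $wf_y$, replace $y_t$ by $y'_t+\frac wC(y_t-y'_t)$ and multiply by $C$. This costs $2CTH$.
- Layer $h$ of the remaining term is $C$ times the change in $\mathbb E[R+\sum_{k>h}f_y(s_k)]$ when $\rho$ is replaced at layer $h$ by $\rho+\frac wC(\pi-\rho)$. Summed over $h$, this costs $2CH+2CTH(H-1)$.

The three costs add up to at most $7CTH^2$, which proves the claim.

### E.3 The algorithm

Run at most $9C^2H^2/\varepsilon$ rounds. Round $T$ proceeds as follows.

1. For each pair of models and each type $(T,h,k)$, select a test of that type maximizing the difference of their values. A maximizer exists by compactness. Estimate the real values of the selected tests to accuracy $\eta_0$, using fresh episodes with uniform actions at layers $h$ and $k$. The importance weights are at most $A^2$.
2. Keep the models $M_i$ that pass two checks. First, $M_i$ is within $2\eta_0$ of all estimates made so far. Second, for every $\pi$ there is a $w$ with $\sup_y|\Phi_{M_i}(w,y)-V_\pi(M_i)|\le\varepsilon/3$. The second check uses no data.
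3. If two kept models differ by more than $2\varepsilon$ on some policy $\pi$, set $\beta_{T+1}=\pi$. Otherwise, return any kept model.

By Hoeffding's inequality and a union bound, the stated number of episodes makes all estimates accurate with probability at least $1-\delta$. We work on this event.

The model $M_{i^*}$ passes the first check. Any model that passes it is within $4\eta_0$ of $M_{i^*}$ on the selected tests, and hence on all tests. It is therefore within $5\eta_0$ of $M$ on all tests. By the claim,

$$|\Phi_{M_i}(w,y)-\Phi_M(w,y)|\le35\,CTH^2\eta_0\le\varepsilon/6 . \tag{12}$$

By (i), (12) and $\eta_0\le\varepsilon/6$, the model $M_{i^*}$ also passes the second check. A returned model thus has gap at most $2\varepsilon+\eta_0\le3\varepsilon$.

### E.4 Termination

In the real world, define

$$\Lambda_T(s)=\max_{t\le T}\ \max_{a,a'}\big(Q^{\beta_t}(s,a)-Q^{\beta_t}(s,a')\big).$$

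Every $f$ with $|f|\le\Lambda_T$ equals $f_y$ for some $y$. To obtain it, use at each state only the maximizing $t,a,a'$.

Suppose that round $T$ adds $\pi$ to the pool. Then some kept model $M_i$ has $|V_\pi(M_i)-V_\pi(M)|>\varepsilon$. Let $w$ be its witness in the second check. By (12),

$$|\Phi_M(w,y)-V_\pi(M)|>\varepsilon/2\qquad\text{for all }y.$$

Choose $y$ so that $f_y$ is $f^\pi$ clipped to $[-\Lambda_T,\Lambda_T]$. Since $|f^\pi|\le\Lambda_{T+1}$, we have $|f^\pi-f_y|\le\Lambda_{T+1}-\Lambda_T$. Properties (ii) and (iii) give

$$\sum_sd_\rho(s)\big(\Lambda_{T+1}(s)-\Lambda_T(s)\big)>\frac{\varepsilon}{8C^2H}.$$

The potential $\sum_sd_\rho(s)\Lambda_T(s)$ lies in $[0,H]$. Fewer than $8C^2H^2/\varepsilon$ rounds can therefore add a policy, and the algorithm returns within its budget. ∎
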